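\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\newtheorem{twr}{Theorem}[section]
\newtheorem{lem}[twr]{Lemma}
\newtheorem{cor}[twr]{Corollary}
\newtheorem{rem}[twr]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Two-sided tail and moment estimates for quotients of nonnegative chaoses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the quotient of two tetrahedral chaoses with nonnegative coefficients, generated by the same independent nonnegative random variables $X_i$. The bounds are two-sided, deterministic, and uniform in the dimension and the coefficients. Tails are determined, up to constants in the level and in the exponent, when the $X_i$ have mean one and a uniformly bounded moment of some order $\alpha>1$. If the $\alpha$-th moments of $|\ln X_i|$ are bounded too, the constant in the exponent may be any number below $1-1/\alpha$, and no larger number works. All moments of order $p\geq1$ are determined up to a factor exponential in the order of the chaoses, provided that the upper tails of the $X_i$ are at most lognormal and $\Pro(X_i\leq e^{-t})\leq A\exp(-t^b/A)$ for some $b>1$. The moment formula fails beyond the lognormal threshold and for $b=1$.

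\medskip
\noindent\textbf{\textit{AMS MSC 2010:}} 60E15, 60F10
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ have independent nonnegative coordinates. A nonnegative (tetrahedral) chaos of order at most $d$ is a random variable
\[
S(X)=\sum_{K\subset\{1,\ldots,n\},\ |K|\leq d}a_K\prod_{i\in K}X_i,\qquad a_K\geq0.
\]
This note is about the quotient $S(X)/T(X)$ of two such chaoses. Examples are means with random weights, Gibbs averages, and the reciprocal $1/T(X)$, whose tail is the small ball probability of $T(X)$.

Much is known when $T=1$. Lata{\l}a \cite{L} found the moments of sums. Lata{\l}a and {\L}ochowski \cite{LL} treated every order for variables with log-concave tails. Meller \cite{M} extended their result to variables of mean one such that
\begin{equation}\label{MC}
\|X_i\|_{2p}\leq2^k\|X_i\|_p\quad\text{for all }p\geq1.
\end{equation}
In these estimates $\|S(X)\|_p$ is comparable to the largest value of $S$ on a deterministic set defined by the tails of the $X_i$. For symmetric variables see \cite{KL} and the recent paper \cite{M2}. For Bernoulli variables, sharper upper tail estimates are available for special polynomials such as subgraph counts \cite{HMS}. Kozma and Samotij \cite{KS} obtained lower tail asymptotics under conditions on the partial derivatives of the polynomial, and the probability that it vanishes is studied in \cite{CS}. Ratios of Gaussian quadratic forms are surveyed in \cite{AGMA}. We know of no two-sided estimate for quotients of nonnegative chaoses that is uniform in the coefficients and the dimension.

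We ask whether the principle of \cite{LL,M} survives division. The proofs there rely on monotonicity and on linearity in each group of variables, and a quotient has neither property. Nor can the numerator and the denominator be estimated separately, as the bounded variable $X_1/(X_1+\ldots+X_n)$ shows. Nevertheless the answer is positive, once the deterministic set allows coordinates to move down as well as up. For tails it is enough to assume \eqref{MC} at $p=1$, with no condition on the laws near zero. For moments we need conditions at both ends, and we find the thresholds for them.

The upper bounds come from freezing those coordinates that make the event in question most likely, with a penalty for freezing. The remaining coordinates then have moderate marginals even after conditioning on the event, and this keeps every nonnegative chaos close to a deterministic value. Such extremal choices are familiar from communication complexity \cite{GLMWZ}, \cite[Lemma 5]{GPW} and from the sunflower problem \cite{ALWZ}, and Lemma \ref{freeze} is a weighted version of that idea. Lower bounds by planting a configuration are also standard, see \cite{JOR,HMS}.

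\section{Notation and main results}

We write $[n]=\{1,\ldots,n\}$, $x^K=\prod_{i\in K}x_i$, $\ln^\pm x=\max(\pm\ln x,0)$ and $\alpha'=\alpha/(\alpha-1)$. Throughout, $A\geq1$ and the $X_i$ are independent and nonnegative. Constants $C\geq1$ may change between occurrences. They never depend on $n$, $p$, $t$ or the coefficients.

For $d\geq1$ let $\cP_d$ be the set of nonzero polynomials $\sum_{|K|\leq d}a_Kx^K$ with $a_K\geq0$. It contains the positive constants and both decoupled and undecoupled chaoses. Given $S,T\in\cP_d$ we put $Q=S/T$, where $0/0=0$ and $a/0=\infty$ for $a>0$. Thus $Q(x)>t$ means $S(x)>tT(x)$. Define
\[
N_i(1)=0,\qquad N_i(x)=-\ln\min\{\Pro(X_i\geq x),\Pro(X_i\leq x)\}\quad\text{for }x\neq1,
\]
and let $N(v)=\sum_iN_i(v_i)$ for $v\in[0,\infty)^n$. Our estimates are expressed through
\[
\Phi_p=\sup\{Q(v)e^{-N(v)/p}\ |\ N(v)<\infty\},\qquad
\Lambda(t)=\inf\{N(v)\ |\ Q(v)>t\},
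\]
with $\inf\emptyset=\infty$.

\begin{twr}\label{moments}
Suppose that for some $b>1$ and all $i\leq n$, $t\geq0$,
\begin{equation}\label{LN}
\Pro(X_i\geq e^t)\leq Ae^{-t^2/A},\qquad \Pro(X_i\leq e^{-t})\leq Ae^{-t^b/A}.
\end{equation}
There is $C=C(A,b)$ such that for all $S,T\in\cP_d$ and $p\geq1$,
\[
C^{-d}\Phi_p\leq\|Q(X)\|_p\leq C^d\Phi_p.
\]
\end{twr}

The first condition in \eqref{LN} is necessary for i.i.d.\ variables with mean one and all moments finite, and $b=1$ is not allowed (Remarks \ref{rlog} and \ref{rb}). For regular variables the formula takes the shape it has in \cite{LL,M}.

\begin{cor}\label{regular}
Suppose that $\E X_i=1$, $\E X_i^{-1}\leq A$, and that both $X_i$ and $1/X_i$ satisfy \eqref{MC}. There is $C=C(k,A,d)$ such that for all $S,T\in\cP_d$ and $p\geq1$,
\[
\frac1C\sup_{N(v)\leq p}\frac{S(v)}{T(v)}\leq\left\|\frac{S(X)}{T(X)}\right\|_p\leq C\sup_{N(v)\leq p}\frac{S(v)}{T(v)}.
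\]
\end{cor}

\begin{proof}
Iterating \eqref{MC} gives $\|X_i^{\pm1}\|_p\leq A(2p)^k\leq Ae^{kp}$. By Chebyshev's inequality \eqref{LN} holds with $b=2$ and a constant depending on $k,A$. It remains to compare $\Phi_p$ with $q_p=\sup\{Q(v)\ |\ N(v)\leq p\}$. Clearly $\Phi_p\geq q_p/e$.

By \cite[Lemma 3.1]{M}, if $Y\geq0$ has mean one and satisfies \eqref{MC}, then $H(x)=-\ln\Pro(Y\geq x)$ satisfies $H(Rx)\geq\lambda H(x)$ for $\lambda,x\geq1$, where $R=8^{k+1}\lambda^k$. For $x\geq2A$ we have $N_i(x)=-\ln\Pro(X_i\geq x)$ and $N_i(1/x)=-\ln\Pro(X_i^{-1}\geq x)$. Taking $Y=X_i$ and $Y=X_i^{-1}/\E X_i^{-1}$ we get
\[
N_i(Rx)\geq\lambda N_i(x),\qquad N_i(1/(Rx))\geq\lambda N_i(1/x)\qquad\text{for }x\geq2A.
\]
Given $v$ with $N(v)<\infty$, let $\lambda=\max(1,N(v)/p)$. Put $v_i'=v_i/R$ if $v_i\geq2AR$, $v_i'=Rv_i$ if $v_i\leq1/(2AR)$, and $v_i'=1$ otherwise. Then $N(v')\leq p$ and $Q(v)\leq(2AR)^{2d}Q(v')$. Hence
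\[
Q(v)e^{-N(v)/p}\leq e^{1-\lambda}(2A8^{k+1}\lambda^k)^{2d}q_p\leq Cq_p.\qedhere
\]
\end{proof}

Tail estimates need much less. The next theorem applies to every nonzero i.i.d.\ sequence with a finite moment of order greater than one, after normalization. Atoms at zero are allowed.

\begin{twr}\label{tails}
Suppose that $\E X_i=1$ and $\E X_i^\alpha\leq A$ for some $\alpha>1$. There is $C=C(\alpha,A,d)$ such that for all $S,T\in\cP_d$ and $t>0$,
\[
\frac1C\,e^{-\Lambda(Ct)}\leq\Pro(Q(X)>t)\leq e^{-\Lambda(t/C)/C}.
\]
\end{twr}

In particular, under the assumptions of \cite{M} this gives two-sided bounds for the lower tail of a chaos (take $S=1$). Under a weak condition at zero the constant in the exponent no longer depends on $d$.

\begin{twr}\label{sharp}
Suppose that $X_i>0$, $\E X_i^\alpha\leq A$ and $\E(\ln^-X_i)^\alpha\leq A$ for some $\alpha>1$. For every $0<\gamma<1-1/\alpha$ there is $C=C(\alpha,A,\gamma)$ such that for all $S,T\in\cP_d$ and $t>0$,
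\[
\frac12\,e^{-\Lambda(C^dt)}\leq\Pro(Q(X)>t)\leq e^{-\gamma\Lambda(t/C^d)}.
\]
Moreover, for $1\leq p<\gamma q$,
\begin{equation}\label{pq}
\frac12\,C^{-d}\Phi_p\leq\|Q(X)\|_p\leq\frac{\gamma q}{\gamma q-p}\,C^d\Phi_q.
\end{equation}
\end{twr}

The tail bound is false for $\gamma>1-1/\alpha$ (Remark \ref{rgamma}). We do not decide the case $\gamma=1-1/\alpha$. For exponential, uniform or absolute Gaussian variables every $\gamma<1$ is admissible.

As an example, let the $X_i$ be uniform on $(0,1)$, and let
\[
V(s)=\sup\Big\{\prod_iv_i\ \Big|\ v\in(0,1]^n,\ T(v)<s\Big\},\qquad\sup\emptyset=0.
\]
This is the largest volume of a box inscribed in $\{T<s\}$, and computing it is a convex problem in the variables $\ln v_i$. Since $e^{-N_i(x)}\leq x$ on $(0,1]$ and $N_i=\infty$ elsewhere, Theorem \ref{sharp} with $S=1$ gives
\[
V(s)\leq\Pro(T(X)<s)\leq V(C(\gamma)^ds)^\gamma\qquad\text{for }0<\gamma<1,
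\]
in every dimension and for every $T\in\cP_d$.

We obtain Theorem \ref{moments} from a result on several chaoses, in which tails are replaced by local probabilities. For positive $X_i$ put
\[
I_i(0)=0,\qquad I_i(l)=-\ln\Pro(e^l\leq X_i<e^{l+1})\quad\text{for }l\in\Z\setminus\{0\}.
\]
For $y\in\Z^n$ write $I(y)=\sum_iI_i(y_i)$ and $e^y=(e^{y_i})_{i\leq n}$. Let $\mathbf S=(S_1,\ldots,S_m)$, where $S_j\in\cP_{d_j}$. For $U\subset(0,\infty)^m$ define
\[
\mathcal I(U)=\inf\{I(y)\ |\ \mathbf S(e^y)\in U\},\qquad
U^r=\Big\{s\ \Big|\ \sum_j|\ln(s_j/u_j)|<r\text{ for some }u\in U\Big\}.
\]

\begin{twr}\label{joint}
(i) Assume \eqref{LN} with $b>1$. There is $C=C(A,b)$ such that for all $\theta\in\R^m$, with $F=\prod_jS_j^{\theta_j}$ and $D=\sum_j|\theta_j|d_j$,
\[
\frac12\,C^{-D}\sup_{y\in\Z^n}F(e^y)e^{-I(y)}\leq\E F(X)\leq2C^D\sup_{y\in\Z^n}F(e^y)e^{-I(y)}.
\]
(ii) Assume that $\E X_i^\alpha\leq A$ and $\E X_i^{-\beta}\leq A$ for some $\alpha>1$, $\beta>0$, and let $0<\gamma<1-1/\alpha$. There is $C=C(\alpha,\beta,A,\gamma)$ such that for $r=C\sum_jd_j$ and every Borel set $U$,
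\[
\Pro(\mathbf S(X)\in U^r)\geq\frac12\,e^{-\mathcal I(U)},\qquad
\Pro(\mathbf S(X)\in U)\leq e^{-\gamma\mathcal I(U^r)}.
\]
\end{twr}

\section{Preliminaries}

For $J\subset[n]$ we denote by $(v_J,X_{J^c})$ the vector with coordinates $v_i$ for $i\in J$ and $X_i$ for $i\notin J$. Given functions $\phi_i$, we write $\phi(v)=\sum_i\phi_i(v_i)$.

Let $S\in\cP_d$ and $v,x\in(0,\infty)^n$. The numbers $\pi_K=a_Kv^K/S(v)$ sum to one, and
\begin{equation}\label{convex}
S(x)/S(v)=\sum_K\pi_K\,x^K/v^K.
\end{equation}
Put $\beta_i=\sum_{K\ni i}\pi_K$, so that $\beta_i\geq0$ and $\sum_i\beta_i\leq d$. From \eqref{convex} and Jensen's inequality,
\begin{equation}\label{tangent}
\ln\frac{S(x)}{S(v)}\geq\sum_i\beta_i\ln\frac{x_i}{v_i},\qquad
\left|\ln\frac{S(x)}{S(v)}\right|\leq d\max_i\left|\ln\frac{x_i}{v_i}\right|.
\end{equation}

The functions $x\mapsto\Pro(X_i\leq x)$ and $x\mapsto\Pro(X_i\geq x)$, evaluated at $X_i$, are each at most $u$ with probability at most $u$. So $\Pro(e^{-N_i(X_i)}\leq u)\leq2u$, and therefore
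\begin{equation}\label{expN}
\E e^{sN_i(X_i)}\leq\int_0^1(u/2)^{-s}\,du=\frac{2^s}{1-s}=:\mu(s)\qquad\text{for }0<s<1.
\end{equation}

The first lemma replaces monotonicity in the lower bounds.

\begin{lem}\label{affine}
Let $v\in[0,\infty)^n$, $J=\{i\ |\ v_i\neq1\}$ and $t>0$. Then
\[
\Pro(Q(X)>t)\geq e^{-N(v)}\,\Pro\big(Q(v_J,X_{J^c})>t\big).
\]
\end{lem}

\begin{proof}
The function $S-tT$ is affine in each variable. An affine function $g$ with $g(v_i)>0$ is positive on $[v_i,\infty)$ or on $(-\infty,v_i]$. Hence $\Pro(g(X_i)>0)\geq e^{-N_i(v_i)}$ for $i\in J$. Replace $v_i$ by $X_i$ for one $i\in J$ at a time, conditioning on the other coordinates.
\end{proof}

In the next two lemmas the coordinates of $Z$ need not be independent.

\begin{lem}\label{zeros}
Let $J\subset[n]$ and $v\in[0,\infty)^n$, with $v_i=1$ for $i\notin J$. Let $Z$ be a random vector in $[0,\infty)^n$ with $Z_J=v_J$. Suppose that for all $K\subset J^c$ with $|K|\leq d$,
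\[
\E Z^K\leq\kappa,\qquad\Pro(Z_i\geq1/2\text{ for all }i\in K)\geq\rho>0.
\]
Then for $S,T\in\cP_d$, with probability at least $\rho/4$,
\[
S(Z)\leq4\kappa\rho^{-1}S(v)\quad\text{and}\quad T(Z)\geq2^{-d-1}\rho\,T(v).
\]
\end{lem}

\begin{proof}
Since $\E S(Z)\leq\kappa S(v)$, the first inequality fails with probability at most $\rho/4$. The second is trivial if $T(v)=0$. Otherwise $T(Z)/T(v)=\sum_{K\subset J^c,|K|\leq d}\pi_KZ^K$ for some probability vector $(\pi_K)$. This sum is at least $2^{-d}W$, where
\[
W=\sum_K\pi_K\one_{\{Z_i\geq1/2\text{ for all }i\in K\}}.
\]
As $W\leq1$ and $\E W\geq\rho$, we have $\Pro(W\geq\rho/2)\geq\rho/2$.
\end{proof}

\begin{lem}\label{stable}
Let $v\in(0,\infty)^n$, $\kappa\geq1$, and let $Z$ be a random vector in $(0,\infty)^n$. Suppose that $\E Z^K\leq\kappa^{|K|}v^K$ for all $K$ and $\E\ln^-(Z_i/v_i)\leq\kappa$ for all $i$. Then $\E|\ln(S(Z)/S(v))|\leq2\kappa d$ for every $S\in\cP_d$.
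\end{lem}

\begin{proof}
Let $R=S(Z)/S(v)$. By \eqref{convex}, $\E R\leq\kappa^d$, so $\E\ln^+R\leq\ln(1+\kappa^d)\leq\kappa d$. By \eqref{tangent}, $\E\ln^-R\leq\sum_i\beta_i\E\ln^-(Z_i/v_i)\leq\kappa d$.
\end{proof}

All the upper bounds rest on the following lemma.

\begin{lem}\label{freeze}
Let $h\geq0$ be a bounded Borel function on $[0,\infty)^n$ with $\E h(X)>0$. Let $\phi_i\colon[0,\infty)\to[0,\infty]$ be Borel with $\phi_i(1)=0$, and let $\lambda>1$. There exist $J\subset[n]$ and $v\in[0,\infty)^n$, with $v_i=1$ for $i\notin J$, such that $Z=(v_J,X_{J^c})$ has the following properties.

(i) $\E h(X)\leq e^{-\phi(v)}\E h(Z)$.

(ii) Let $\tilde\Pro$ be the probability measure with density $h(Z)/\E h(Z)$ with respect to $\Pro$. Then for $K\subset J^c$ and Borel $f\geq0$,
\[
\tilde\E f(X_K)\leq\lambda\,\E\Big[f(X_K)\prod_{i\in K}e^{\phi_i(X_i)}\Big].
\]
\end{lem}

\begin{proof}
The function
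\[
G(J,v_J)=\exp\Big(-\sum_{i\in J}\phi_i(v_i)\Big)\E h(v_J,X_{J^c})
\]
is bounded, and its value for $J=\emptyset$ is $\E h(X)$. So we can choose $(J,v_J)$ at which $G$ is at least $\E h(X)$ and at least $\lambda^{-1}\sup G$. The first requirement is (i). For $K\subset J^c$ and any $x_K$, the second gives $G(J\cup K,(v_J,x_K))\leq\lambda G(J,v_J)$, that is,
\[
\E h(v_J,x_K,X_{(J\cup K)^c})\leq\lambda\,\E h(Z)\prod_{i\in K}e^{\phi_i(x_i)}.
\]
Multiply by $f(x_K)$ and integrate with respect to the law of $X_K$. By independence this gives (ii).
\end{proof}

Given $S_j\in\cP_{d_j}$ and weights $w_j\geq0$, $j\leq m$, we put
\[
\Delta(x,v)=\sum_jw_j\left|\ln\frac{S_j(x)}{S_j(v)}\right|,\qquad D=\sum_jw_jd_j.
\]

\begin{lem}\label{master}
Let $X_i>0$ and $\kappa\geq1$.

(i) Let $\phi_i\colon(0,\infty)\to[0,\infty]$ be Borel, with $\phi_i(1)=0$ and $\E(X_i+\ln^-X_i)e^{\phi_i(X_i)}\leq\kappa$. Then for every Borel $h\geq0$,
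\[
\E h(X)\leq2\sup\{h(x)e^{-\phi(v)}\ |\ x,v\in(0,\infty)^n,\ \Delta(x,v)\leq8\kappa D\}.
\]
If $h$ is an indicator function, the factor $2$ may be omitted.

(ii) If $\kappa\geq e$ and $\E(X_i+\ln^-X_i)\leq\kappa$, then for every $y\in\Z^n$,
\[
\Pro(\Delta(X,e^y)\leq4\kappa D)\geq\tfrac12e^{-I(y)}.
\]
\end{lem}

\begin{proof}
(i) By monotone convergence we may assume that $h$ is bounded, and also that $\E h(X)>0$. Apply Lemma \ref{freeze} with $\lambda=2$ and $\phi_i(0)=\infty$. The latter choice makes $v$ positive. By part (ii) of that lemma, under $\tilde\Pro$ the vector $Z$ satisfies the assumptions of Lemma \ref{stable} with constant $2\kappa$. Thus $\tilde\E\Delta(Z,v)\leq4\kappa D$, and the event $B=\{\Delta(Z,v)\leq8\kappa D\}$ has $\tilde\Pro(B)\geq1/2$. This means that
\[
\E h(Z)\leq2\E h(Z)\one_B\leq2\sup\{h(x)\ |\ \Delta(x,v)\leq8\kappa D\}.
\]
If $h$ is an indicator, the last supremum equals $1$, and so it is at least $\E h(Z)$. We conclude by Lemma \ref{freeze}(i).

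(ii) Assume that $I(y)<\infty$. Condition on the event that $e^{y_i}\leq X_i<e^{y_i+1}$ whenever $y_i\neq0$. This event has probability $e^{-I(y)}$, and the coordinates remain independent. Lemma \ref{stable} with $v=e^y$ bounds the conditional mean of $\Delta(X,e^y)$ by $2\kappa D$. Now use Markov's inequality.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{tails}]
H\"older's inequality gives
\[
1/2\leq\E X_i\one_{\{X_i\geq1/2\}}\leq A^{1/\alpha}\Pro(X_i\geq1/2)^{1/\alpha'}.
\]
So $\Pro(X_i\geq1/2)\geq\delta$ for some $\delta=\delta(\alpha,A)\in(0,1)$. Put
\[
\rho=\delta^d/2,\qquad\kappa=2(3A)^d,\qquad L=2^{d+3}\kappa\rho^{-2}.
\]

For the lower bound take any $v$ with $Q(v)>Lt$. Let $J=\{i\ |\ v_i\neq1\}$ and $Z=(v_J,X_{J^c})$. Lemma \ref{zeros}, with $S$ and $T$ interchanged, shows that with probability at least $\rho/4$,
\[
S(Z)\geq2^{-d-1}\rho S(v)>4\kappa\rho^{-1}tT(v)\geq tT(Z).
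\]
By Lemma \ref{affine}, $\Pro(Q(X)>t)\geq\frac\rho4e^{-N(v)}$. The supremum over $v$ gives the bound $\frac\rho4e^{-\Lambda(Lt)}$.

For the upper bound we may assume that $\Pro(Q(X)>t)>0$. Since $\mu(s)\to1$ as $s\to0$, we can choose $0<\eta\leq1/(2\alpha')$ and $1<\lambda\leq2$, depending only on $\alpha,A,d$, such that
\[
\lambda(\mu(\eta)^d-\delta^d)\leq1-\rho.
\]
Apply Lemma \ref{freeze} with $h=\one_{\{Q>t\}}$ and $\phi_i=\eta N_i$. Let $K\subset J^c$ and $|K|\leq d$. By H\"older's inequality and \eqref{expN},
\[
\E X_ie^{\eta N_i(X_i)}\leq A^{1/\alpha}\mu(1/2)^{1/\alpha'}\leq3A,
\]
so $\tilde\E X^K\leq\kappa$. Let $B_K=\{X_i\geq1/2\text{ for all }i\in K\}$. Since $N_i\geq0$,
\[
\tilde\Pro(B_K^c)\leq\lambda\Big(\E\prod_{i\in K}e^{\eta N_i(X_i)}-\Pro(B_K)\Big)\leq\lambda(\mu(\eta)^d-\delta^d)\leq1-\rho.
\]
Hence Lemma \ref{zeros} applies to $Z$ under $\tilde\Pro$. Also $S(Z)>tT(Z)$ holds $\tilde\Pro$-almost surely. So, with positive probability,
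\[
S(v)\geq\frac\rho{4\kappa}S(Z)>\frac\rho{4\kappa}tT(Z)\geq\frac tLT(v).
\]
The two ends are deterministic, so $N(v)\geq\Lambda(t/L)$. Lemma \ref{freeze}(i) now gives $\Pro(Q(X)>t)\leq e^{-\eta\Lambda(t/L)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\Delta$ correspond to the pair $S,T$ with weights $1$, so that $D=2d$. Take $v$ with $N(v)<\infty$; such a $v$ is positive. Let $J=\{i\ |\ v_i\neq1\}$ and $Z=(v_J,X_{J^c})$. Lemma \ref{stable} with $\kappa=A$ gives $\E\Delta(Z,v)\leq4Ad$. So $Q(Z)\geq e^{-8Ad}Q(v)$ with probability at least $1/2$, and by Lemma \ref{affine},
\[
\Pro(Q(X)>t)\geq\tfrac12e^{-N(v)}\qquad\text{for }0<t<e^{-8Ad}Q(v).
\]
This gives the lower bounds for both tails and moments.

Since $\gamma\alpha'<1$, H\"older's inequality and \eqref{expN} give
\[
\E(X_i+\ln^-X_i)e^{\gamma N_i(X_i)}\leq2A^{1/\alpha}\mu(\gamma\alpha')^{1/\alpha'}=:\kappa.
\]
Use Lemma \ref{master}(i) with $\phi_i=\gamma N_i$ and $h=\one_{\{Q>t\}}$. If $Q(x)>t$ and $\Delta(x,v)\leq16\kappa d$, then $Q(v)>te^{-16\kappa d}$. This proves the upper tail bound.

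Finally, we may assume that $\Phi_q<\infty$. The definitions give $\Lambda(s)\geq q\ln(s/\Phi_q)$. Hence $\Pro(Q(X)>t)\leq(u/t)^{\gamma q}$ with $u=C^d\Phi_q$. Integration yields $\E Q(X)^p\leq u^p\gamma q/(\gamma q-p)$, and \eqref{pq} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}(ii)]
Take all weights $w_j$ equal to $1$. The first inequality follows from Lemma \ref{master}(ii). For the second let $\phi_i(x)=\gamma I_i(\lfloor\ln x\rfloor)$. By Markov's inequality, $e^{-I_i(l)}\leq Ae^{-\alpha l}$ for $l>0$ and $e^{-I_i(l)}\leq Ae^{-\beta(|l|-1)}$ for $l<0$. Therefore
\[
\E e^{\alpha'\phi_i(X_i)}\leq1+\sum_{l\neq0}e^{-(1-\gamma\alpha')I_i(l)}\leq C.
\]
Also $\|X_i+\ln^-X_i\|_\alpha\leq C$. By H\"older's inequality, Lemma \ref{master}(i) applies with some $\kappa=\kappa(\alpha,\beta,A,\gamma)$. We use it with $h=\one_{\{\mathbf S\in U\}}$. Suppose that $\mathbf S(x)\in U$ and $\Delta(x,v)\leq8\kappa D$, and put $y_i=\lfloor\ln v_i\rfloor$. By \eqref{tangent}, $\Delta(x,e^y)\leq(8\kappa+1)D$. So $\phi(v)=\gamma I(y)\geq\gamma\mathcal I(U^r)$ for $r>(8\kappa+1)D$.
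\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}(i)]
Take $w_j=|\theta_j|$, so that $|\ln(F(x)/F(v))|\leq\Delta(x,v)$. The lower bound follows from Lemma \ref{master}(ii). For the upper bound we cannot afford a factor $\gamma<1$ in the penalty. We subtract a term of lower order instead, and then show that at the optimum these terms sum to at most $CD$.

Put $\psi(l)=3l$ for $l\geq0$ and $\psi(l)=3\ln|l|$ for $l<0$. For an integer $L\geq1$ define
\[
u_i(l)=0\quad\text{for }|l|\leq L,\qquad u_i(l)=I_i(l)-\psi(l)\quad\text{for }|l|>L.
\]
By \eqref{LN} we can fix $L=L(A,b)$ such that
\begin{equation}\label{growth}
u_i(l)\geq\frac{l^2}{2A}\quad\text{for }l>L,\qquad u_i(l)\geq\frac{|l|^b}{2A}\quad\text{for }l<-L.
\end{equation}
The functions $\phi_i(x)=u_i(\lfloor\ln x\rfloor)$ satisfy
\[
\E(X_i+\ln^-X_i)e^{\phi_i(X_i)}\leq e^{L+1}+L+\sum_{l>L}e^{l+1-3l}+\sum_{l<-L}\frac{1+|l|}{|l|^3}=:\kappa.
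\]
So Lemma \ref{master}(i) gives $\E F(X)\leq2e^{8\kappa D}\sup_vF(v)e^{-\phi(v)}$.

Let $\mathcal Y$ be the set of $y\in\Z^n$ such that, for each $i$, either $y_i=0$ or $|y_i|>L$. For any $v$ there is $y\in\mathcal Y$ with $|y_i-\ln v_i|\leq L+1$ and $u_i(y_i)=\phi_i(v_i)$ for all $i$. By \eqref{tangent},
\begin{equation}\label{Psi}
\E F(X)\leq2C^D\sup_{y\in\mathcal Y}\Psi(y),\qquad\Psi(y)=F(e^y)\exp\Big(-\sum_iu_i(y_i)\Big).
\end{equation}
By \eqref{tangent} and \eqref{growth}, $\Psi(y)\to0$ as $|y|\to\infty$. Hence the supremum is attained at some $y$, which we now fix. Since $\Psi(y)=F(e^y)e^{-I(y)}\exp(\sum_i\psi(y_i))$, it remains to show that
\begin{equation}\label{goal}
\sum_i\psi(y_i)\leq CD.
\end{equation}

Write $F=F_+/F_-$, where $F_+$ collects the factors with $\theta_j>0$. Both $F_+$ and $F_-$ are nondecreasing in each variable. We treat positive and negative coordinates of $y$ differently.

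Summing the first inequality in \eqref{tangent} over the factors of $F_+$, we find $\sigma_i\geq0$ with $\sum_i\sigma_i\leq D$ such that
\[
\ln F_+(e^z)\geq\ln F_+(e^y)+\sum_i\sigma_i(z_i-y_i)\qquad\text{for all }z.
\]
Let $y_i>0$, and replace this coordinate by $0$. Then $F_-$ does not increase and $\ln F_+$ decreases by at most $\sigma_iy_i$. Since $y$ is a maximizer, $u_i(y_i)\leq\sigma_iy_i$. By \eqref{growth}, $y_i\leq2A\sigma_i$, and so
\[
\sum_{i\colon y_i>0}\psi(y_i)\leq6AD.
\]

For an integer $s\geq0$ let $G_s=\{i\ |\ 2^s\leq-y_i<2^{s+1}\}$. Replace all the coordinates in $G_s$ by $0$ at once. Then $F_+$ does not decrease and, by \eqref{tangent}, $\ln F_-$ increases by at most $2^{s+1}D$. Maximality and \eqref{growth} give
\[
|G_s|\frac{2^{sb}}{2A}\leq\sum_{i\in G_s}u_i(y_i)\leq2^{s+1}D.
\]
Since $\psi(y_i)\leq3(s+1)$ for $i\in G_s$, we obtain
\[
\sum_{i\colon y_i<0}\psi(y_i)\leq12AD\sum_{s\geq0}(s+1)2^{-s(b-1)}.
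\]
The series converges because $b>1$. This proves \eqref{goal}, and the assertion follows from \eqref{Psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
By \eqref{LN}, the assumptions of Theorem \ref{sharp} hold with $\alpha=2$ and a constant depending on $A,b$. So the lower bound follows from \eqref{pq}. Theorem \ref{joint}(i) with $\theta=(p,-p)$ gives
\[
\|Q(X)\|_p\leq C^d\sup_{y\in\Z^n}Q(e^y)e^{-I(y)/p}.
\]
Choose $L=L(A,b)\geq1$ such that $\Pro(X_i\geq e^L)\leq1/2$ and $\Pro(X_i\leq e^{-L})\leq1/2$. Given $y$, put $v_i=e^{y_i}$ if $y_i\geq L$, $v_i=e^{y_i+1}$ if $y_i+1\leq-L$, and $v_i=1$ otherwise. Then $N_i(v_i)\leq I_i(y_i)$ for every $i$. By \eqref{tangent}, $Q(e^y)\leq e^{2d(L+1)}Q(v)$. Hence the last supremum is at most $C^d\Phi_p$.
\end{proof}

We finish by showing that the restrictions in the theorems are needed.

\begin{rem}\label{rlog}
Let the $X_i$ be i.i.d., with mean one and all moments finite. Suppose that $\|Q(X)\|_p\leq C_0\Phi_p$ for $Q(x)=x_1+\ldots+x_n$, all $n$ and all $p\geq1$. Then the first condition in \eqref{LN} holds for some $A$.
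\end{rem}

\begin{proof}
Fix $p$ and put $M=\|X_1\|_p\geq1$. Let $N(v)<\infty$ and $s_i=N_i(v_i)/p$. If $v_i>2$, Chebyshev's inequality gives $v_i\leq e^{ps_i}$ and $v_i\leq Me^{s_i}$; in particular $2ps_i\geq1$. For $s_i\leq1$ it follows that $v_i\leq2pe^ps_i$, and for $s_i>1$ that $v_i\leq2M(e^{s_i}-1)$. So in all cases
\[
v_i\leq2+2(pe^p+M)(e^{s_i}-1).
\]
Since $\sum_i(e^{s_i}-1)\leq\exp(\sum_is_i)$, we get $\Phi_p\leq2n+2pe^p+2M$.

If $M\geq pe^p$, take $n=\lceil M\rceil$. Then $n^{1/p}M\leq\|Q(X)\|_p\leq8C_0M$, so $M\leq(8C_0)^p$. Thus in either case $\|X_1\|_p\leq e^{cp}$, with $c>0$ independent of $p$. Chebyshev's inequality with $p=t/(2c)$ gives $\Pro(X_1\geq e^t)\leq e^{-t^2/(4c)}$ for $t\geq2c$.
\end{proof}

\begin{rem}\label{rb}
Theorem \ref{moments} is false for $b=1$, and one cannot take $q=p$ in \eqref{pq}.
\end{rem}

\begin{proof}
A standard exponential variable satisfies \eqref{LN} with $b=1$, as well as the assumptions of Theorem \ref{sharp}. For $Q(x)=1/x_1$ we have $\E Q(X)=\infty$. On the other hand $\Phi_1=1$, because $\Pro(X_1\leq v)\leq v$.
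\end{proof}

\begin{rem}\label{rgamma}
The upper tail bound in Theorem \ref{sharp} is false for $\gamma>1-1/\alpha$. In Theorem \ref{tails} the constant in the exponent must grow at least exponentially with $d$.
\end{rem}

\begin{proof}
Suppose that the first bound holds with $A=2$, $d=1$ and some $C\geq1$. Let $M=Cn+1$, and let $X_i$ equal $M$ with probability $M^{-\alpha}$ and $1$ otherwise. For $Q(x)=x_1+\ldots+x_n$ we have $\Lambda(n)\geq\alpha\ln M$. Therefore
\[
\tfrac12nM^{-\alpha}\leq\Pro(Q(X)>Cn)\leq M^{-\gamma\alpha}.
\]
Letting $n\to\infty$ gives $\gamma\leq1-1/\alpha$.

For the second claim let $X_i$ be uniform on $\{0,2\}$. Let $S=1$, and let $T$ be the sum of $m$ monomials of degree $d$ in disjoint sets of variables, with coefficients $1$. If $T(v)<1$, each monomial contains a coordinate $v_i<1$. So $\Lambda(s)\geq m\ln2$ for $s\geq1$. But for every $t$,
\[
\Pro(Q(X)>t)\geq\Pro(T(X)=0)=(1-2^{-d})^m\geq2^{-m2^{1-d}}.
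\]
Hence the constant in the exponent is at least $2^{d-1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGMA} M. Ahmed, M. Ghazal, M. Mahadi and T. Y. Al-Naffouri, \emph{Quadratic forms in Gaussian random variables: theoretical results and applications}, arXiv:2605.09577.

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang, \emph{Improved bounds for the sunflower lemma}, Ann. of Math. 194 (2021), 795--815.

\bibitem{CS} M. Campos and W. Samotij, \emph{Towards an optimal hypergraph container lemma}, preprint, 2024.

\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman, \emph{Rectangles are nonnegative juntas}, SIAM J. Comput. 45 (2016), 1835--1869.

\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson, \emph{Query-to-communication lifting for BPP}, arXiv:1703.07666.

\bibitem{HMS} M. Harel, F. Mousset and W. Samotij, \emph{Upper tails via high moments and entropic stability}, Duke Math. J. 171 (2022), 2089--2192.

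\bibitem{JOR} S. Janson, K. Oleszkiewicz and A. Ruci\'nski, \emph{Upper tails for subgraph counts in random graphs}, Israel J. Math. 142 (2004), 61--92.

\bibitem{KL} K. Kolesko and R. Lata{\l}a, \emph{Moment estimates for chaoses generated by symmetric random variables with logarithmically convex tails}, arXiv:1508.07541.

\bibitem{KS} G. Kozma and W. Samotij, \emph{Lower tails via relative entropy}, arXiv:2104.04850.

\bibitem{L} R. Lata{\l}a, \emph{Estimation of moments of sums of independent real random variables}, Ann. Probab. 25 (1997), 1502--1513.

\bibitem{LL} R. Lata{\l}a and R. {\L}ochowski, \emph{Moment and tail estimates for multidimensional chaoses generated by positive random variables with logarithmically concave tails}, Progr. Probab. 56 (2003), 77--92.

\bibitem{M} R. Meller, \emph{Two-sided moment estimates for a class of nonnegative chaoses}, arXiv:1606.01806.

\bibitem{M2} R. Meller, \emph{Moment estimates for chaoses with regular moment growth}, arXiv:2610.05829.

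\end{thebibliography}

\end{document}
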